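# The Complexity of Termination Prediction for General Logic Programs: An Ordinal Analysis of LP-Check

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP-check is the loop check with which Shen and De Schreye predict termination of general logic programs for concrete and moded queries. It cuts every infinite derivation. We ask how long it may wait before doing so, and what a larger repetition number $r$ buys. For every $r\ge2$, deciding whether their algorithm answers *terminating* is complete for the fast-growing complexity class $\mathbf F_{\omega^{\omega^\omega}}$. The functions computable without triggering the check are exactly the provably total functions of arithmetic with $\Sigma_3$-induction. We also find the exact level for every fixed signature that has a constant and a non-constant symbol. If the signature has $k$ symbols, one of them of arity at least two, and at most $m$ clauses make more than one recursive call, the level is $\omega^{\omega^k}\cdot m(r-1)+\omega^{k+1}$. The upper bounds allow negation and moded queries, while hardness holds for positive programs and ground queries.

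## 1 Introduction

How long can a logic program run before a complete loop check interrupts it? The answer determines the cost of dynamic termination analysis, in which a query is evaluated under a loop check and a verdict is read off the resulting finite tree. It also determines how much the analysis can prove, since an evaluation that ends without a cut is a termination proof for a concrete query.

We study this question for *LP-check*, introduced by Shen and De Schreye [17] and developed into a termination prediction tool in [18]. The check reads atoms as strings. It intervenes when one clause is applied to $r$ subgoals, each of which is both an ancestor and a subsequence of the next. Its completeness comes from Higman's lemma [19], through an argument that gives no bound. The choice of the *repetition number* $r$ is left to heuristics.

The following program for Ackermann's function shows that the wait can be long.

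$$
\begin{array}{ll}
P_0: & ack(0,Y,s(Y)).\\
& ack(s(X),0,Z)\leftarrow ack(X,s(0),Z).\\
& ack(s(X),s(Y),Z)\leftarrow ack(s(X),Y,U),\ ack(X,U,Z).
\end{array}
$$

For a query $ack(s^i(0),s^j(0),Z)$, the first two arguments decrease lexicographically from ancestor to descendant. No ancestor is a subsequence of a descendant, so nothing is cut.

Known bounds for Higman's lemma [4, 16] suggest that the worst case lies at level $\omega^\omega$ of the fast-growing hierarchy. Those bounds, however, need the size of each string to be controlled by its position in the sequence. A list of ancestors has no such control. In the last clause of $P_0$, the first call runs to completion, leaves no trace among the ancestors of the second call, and hands it a very large argument. We call a clause with two or more recursive calls *branching*.

We prove that computing the verdict is complete for the class $\mathbf F_\lambda$, with $\lambda$ given by Table 1. The signatures in the first two rows contain a constant, and predicate symbols are never restricted.

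| Function symbols | No branching clause | At most $m\ge1$ branching clauses | Any number of branching clauses |
|---|---|---|---|
| fixed: $u\ge1$ unary symbols, otherwise constants | $\omega^u$ | $\omega^{\omega^u}$ | $\omega^{\omega^u}$ |
| fixed: $k$ symbols, some arity $\ge2$ | $\omega^{k+1}$ | $\omega^{\omega^k}\cdot m(r-1)+\omega^{k+1}$ | $\omega^{\omega^k+1}$ |
| unrestricted | $\omega^\omega$ | $\omega^{\omega^\omega}$ | $\omega^{\omega^\omega}$ |

*Table 1. The level $\lambda$ of each class of programs, for a repetition number $r\ge2$.*

The same table describes the power of the check. The functions that a class can compute without a cut are exactly those below its level. In the central entry, therefore, every increase of $r$ admits new functions. In the other eight entries no increase does.

Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds, and Section 5 combines them. Section 6 discusses earlier work, and Section 7 lists what remains open.

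## 2 Preliminaries

We use the generalized SLDNF-trees of [17, 19], with the left-most subgoal always selected. A query is a single atom, and its input modes, if any, are replaced by variables. Apart from a final step to a failure or flounder leaf, a derivation has three kinds of step:

- A *resolution step* applies a clause to the selected atom.
- A *negation arc* passes from a goal with selected literal $\neg A$ to the goal $\leftarrow A$.
- A *deletion step* removes a selected negative literal that has succeeded.

Every literal carries an *ancestor list*, which is empty for the query. When a clause $C$ is applied to an atom $A$, its body literals receive the list of $A$ extended by the entry $(A,C)$. The entry records $A$ as it was when selected. Other literals keep their lists, and a negation arc passes the list of $\neg A$ to $A$.

A *signature* $\Sigma$ is a finite nonempty set of function symbols, constants included. A signature containing a constant is *monadic* if its largest arity is $1$, and *polyadic* if its largest arity is at least $2$. All terms, including lists, are written in prefix form. The *symbol string* of a term or atom lists its symbols from left to right, with each variable replaced by the letter $\mathcal X$. We write $x\subseteq_{proj}y$ if $x$ is a subsequence of $y$. An atom $A$ *loops into* an atom $B$ with the same predicate if their symbol strings are related in this way.

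**Definition 2.1 ([17]).** A *loop chain* of length $l$ is a sequence of $l$ selected atoms of a derivation in which each atom is an ancestor of the next and loops into it. *LP-check* with repetition number $r$ cuts the application of a clause $C$ to an atom $A$ if $A$ ends a loop chain of length $r$ whose earlier members were all resolved with $C$. A derivation is *uncut* if none of its steps is cut.

We allow $r\ge2$, as in [18]; [17] requires $r\ge3$.

By *the predictor* we mean Algorithm 4.1 of [17]. It builds the tree of the query, leaving out the steps that are cut. At each cut it makes an elementary test on the substitutions for input variables along the current derivation, called Condition (c′). If the test holds, as it always does for a concrete query, the answer is *most likely non-terminating*. If the tree is completed, the answer is *terminating* when there was no cut, and *most likely terminating* otherwise.

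**Definition 2.2.** A predicate $p$ *depends on* itself, and on everything that the body predicates of its clauses depend on. A clause for $p$ is *branching* if at least two of its body literals have predicates that depend on $p$. A program without branching clauses is *linear*.

Each entry of Table 1 stands for a class of pairs $(P,Q)$ of a general program and a concrete or moded query. A restriction on the signature applies to both $P$ and $Q$.

**Ordinals.** All ordinals are below $\varepsilon_0$. They are coded through their Cantor normal forms, so that the usual operations are primitive recursive. We write $\oplus$ for natural sum. The *norm* $\|\alpha\|$ is the largest coefficient in the normal form of $\alpha$, including those inside exponents. Fundamental sequences are given by

$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)[x]=\gamma+\omega^{\lambda[x]}\quad(\lambda\text{ a limit}).$$

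The fast-growing functions, and the Hardy iterates of a function $h$, are

$$
\begin{array}{lll}
F_0(x)=x+1, & F_{\alpha+1}(x)=F_\alpha^{x+1}(x), & F_\lambda(x)=F_{\lambda[x]}(x),\\
h^0(x)=x, & h^{\alpha+1}(x)=h^\alpha(h(x)), & h^\lambda(x)=h^{\lambda[x]}(x).
\end{array}
$$

For $h=F_0$ we write $H^\alpha$. The following facts are standard.

**Lemma 2.1.**

(a) If $\alpha+\beta=\alpha\oplus\beta$, then $h^{\alpha+\beta}=h^\alpha\circ h^\beta$.

(b) If $h=F_\beta$ and $\beta+\delta=\beta\oplus\delta$, then $h^{\omega^\delta}=F_{\beta+\delta}$. In particular, $H^{\omega^\delta}=F_\delta$.

(c) $H^\alpha(x)\ge x$. If $\beta\le\alpha$ and $\|\beta\|\le x$, then $H^\beta(x)\le H^\alpha(x)$.

**Proof:** The hypothesis of (a) persists when $\beta$ is decreased, and it gives $(\alpha+\beta)[x]=\alpha+\beta[x]$ for limit $\beta$. So (a) follows by induction on $\beta$. Part (b) follows in the same way by induction on $\delta$, since (a) gives $h^{\omega^{\delta+1}}(x)=(h^{\omega^\delta})^{x+1}(x)$. For (c) see [14, Section 3.2]. □

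**Complexity classes.** We follow [15]. For $\alpha\ge2$, the class $\mathscr F_\alpha$ consists of the functions computable in time bounded by a fixed iterate of $F_\alpha$. It contains $F_\alpha$, is closed under composition, and grows with $\alpha$. Put $\mathscr F_{<\lambda}=\bigcup_{\alpha<\lambda}\mathscr F_\alpha$. Then $\mathscr F_{<3}$ consists of the elementary functions and $\mathscr F_{<\omega}$ of the primitive recursive functions. For $\lambda\ge3$, the function $F_\lambda$ eventually bounds every member of $\mathscr F_{<\lambda}$ and is not itself a member.

The class $\mathbf F_\lambda$ consists of the problems decidable in time $F_\lambda(p(n))$ for some $p\in\mathscr F_{<\lambda}$. Hardness refers to many-one reductions in $\mathscr F_{<\lambda}$. By [15, Lemma 4.6], for $\lambda\ge3$ and $g,g'\in\mathscr F_{<\lambda}$ there is $p\in\mathscr F_{<\lambda}$ with

$$g\circ F_\lambda\circ g'\le F_\lambda\circ p.\tag{1}$$

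## 3 Bounding Derivations That LP-Check Does Not Cut

We assign ordinals first to sets of strings, then to ancestor lists, and finally to goals. The first step is the familiar decomposition behind constructive proofs of Higman's lemma [13, 16].

**Definition 3.1.** A *pattern* is a regular expression $\pi_1\cdots\pi_t$ in which each factor is a letter or a *star* $\Delta^*$, with $\Delta$ a finite nonempty alphabet. Its *weight* is the natural sum of $\omega^{|\Delta|-1}$ over its stars.

**Lemma 3.1.** Let the string $x$ match a pattern $\pi$. The strings $y$ that match $\pi$ and satisfy $x\not\subseteq_{proj}y$ are covered by at most $|x|$ patterns. Each of these has smaller weight than $\pi$ and at most $|x|$ additional stars.

**Proof:** Fix a factorization $x=x_1\cdots x_t$ along $\pi$, and factor $y=y_1\cdots y_t$ likewise. For some star $\pi_i=\Delta^*$ we have $x_i\not\subseteq_{proj}y_i$. Write $x_i=b_1\cdots b_l$, and match these letters in $y_i$ greedily from the left. If $b_j$ is the first letter that cannot be matched, then $y_i$ belongs to

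$$(\Delta\setminus\{b_1\})^*\,b_1\cdots(\Delta\setminus\{b_{j-1}\})^*\,b_{j-1}\,(\Delta\setminus\{b_j\})^*.$$

Substitute this expression for $\pi_i$, omitting stars over the empty alphabet. One star is replaced by at most $j$ stars over smaller alphabets, so the weight drops. There are at most $|x|$ choices of $(i,j)$. □

**Example 3.1.** The pattern $\{a,b\}^*$ has weight $\omega$. Its strings that avoid $ab$ are covered by $b^*$ and $b^*aa^*$, of weights $1$ and $2$.

For the rest of the section, fix $r$ and a pair $(P,Q)$ over a signature $\Sigma$ with $k$ symbols. Let $P$ have $m$ branching clauses, and let $e$ be the number of predicates in $P$ and $Q$. Let $n$ be the size of $(P,Q)$ plus $k+r$.

The *argument string* of an atom is its symbol string without the predicate. The argument strings of each predicate are covered by at most $\kappa$ patterns of weight at most $w$, with either of the following choices.

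- **General choice:** $\kappa=1$ and $w=\omega^k$. Use the pattern $(\Sigma\cup\{\mathcal X\})^*$.
- **Monadic choice:** $\kappa=(k+1)^d$ and $w=\omega^{u-1}\cdot d$. Here $\Sigma$ is monadic, $U$ is its set of $u$ unary symbols, and $d$ is the largest predicate arity, or $1$ if that is $0$. For arity $l$, use the patterns $U^*b_1\cdots U^*b_l$, where each $b_i$ is a constant or $\mathcal X$.

Put $\Theta=\omega^w$. We account separately for the branching and the non-branching entries of an ancestor list.

**Lemma 3.2.** Every ancestor list of an uncut derivation can be assigned ordinals $\rho\le\Theta\cdot\kappa m(r-1)$ and $\sigma<\omega^{w+1}$ with the following property. Appending $(A,C)$ decreases $\rho$ and preserves $\sigma$ if $C$ is branching. Otherwise it decreases $\sigma$ and preserves $\rho$.

**Proof:** Give an entry $(A,C)$ the *label* $(C,j)$, where $j$ is the greatest length of a loop chain that ends in $A$ and has all its members resolved with $C$. In an uncut derivation $1\le j\le r-1$. An entry cannot loop into a later entry with the same label, since that would produce a longer chain.

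To each ancestor list and each label $(C,j)$ we attach a finite multiset of patterns. We maintain the following invariant: the multiset covers every argument string of the head predicate of $C$ that does not contain, as a subsequence, the argument string of any entry labelled $(C,j)$.

For the empty list, take the covers chosen above. Suppose $(A,C)$ is appended with label $(C,j)$. By the invariant and the first paragraph, the argument string of $A$ matches a pattern attached to that label. Replace one such pattern by those given by Lemma 3.1. The invariant is preserved.

Let $\rho$ be the natural sum of $\omega^{\mathrm{weight}(\pi)}$ over all patterns attached to labels of branching clauses. Let $\sigma$ be the corresponding sum for the other labels. A replacement exchanges one power of $\omega$ for finitely many smaller powers, so it decreases the sum concerned. The stated bounds hold for the empty list, and hence for all lists. □

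Let $dep(p)\le e$ be the number of predicates on which $p$ depends. If $q$ occurs in the body of a clause for $p$, then $dep(q)\le dep(p)$, with equality only if $q$ depends on $p$.

**Definition 3.2.** Put $W=w\cdot2$. Let $L$ be a literal with predicate $p$ whose ancestor list has ordinals $\rho$ and $\sigma$. Its *index* and *value* are

$$\eta(L)=\rho+dep(p),\qquad v(L)=\omega^{3+W\cdot\eta(L)}\cdot(\sigma+1).$$

The value of a goal is the natural sum of the values of its literals.

Since $\sigma+1<\omega^{w+1}\le\omega^W$, we have

$$v(L)<\omega^{3+W\cdot(\eta(L)+1)}.\tag{2}$$

**Lemma 3.3.** In an uncut derivation, each resolution step decreases the value of the goal, and no other step increases it.

**Proof:** Negation arcs and deletion steps only discard summands. Consider a resolution step that applies $C$ to $A$, and put $\xi=\omega^{3+W\cdot\eta(A)}$, so that $v(A)=\xi\cdot(\sigma+1)$. The other literals of the goal keep their values. It suffices to show that the body literals have total value below $v(A)$.

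If $C$ is branching, $\rho$ decreases and $dep$ does not increase. Every body literal therefore has a smaller index than $A$. By (2) each has value below $\xi$, and so does their natural sum.

If $C$ is not branching, $\rho$ is unchanged and $\sigma$ drops to some $\sigma'$. All body literals but at most one have smaller $dep$, and together these have value below $\xi$. The remaining literal, if present, has value $\xi\cdot(\sigma'+1)$. The total is below $\xi\cdot(\sigma'+2)\le\xi\cdot(\sigma+1)$. □

It remains to turn this descent into a numerical bound.

**Theorem 3.4.** There is an absolute constant $c$ with the following property. Let

$$\beta=3+W\cdot\bigl(\Theta\cdot\kappa m(r-1)+e+1\bigr).$$

For every $\lambda\ge\beta$, the number of resolution steps and the size of every goal in an uncut derivation for $(P,Q)$ are at most $F_\lambda(F_3(n+c))$.

**Proof:** Let $\alpha_0$ be the value of the top goal, and $\alpha_i$ the value just after the $i$-th resolution step. All exponents in their normal forms are at least $3$. Lemma 3.3 therefore gives $\alpha_{i+1}+\omega^3\le\alpha_i$.

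We first bound the norms. Let $y_i$ be the maximum of $n$ and of the following quantities up to the $i$-th resolution step: the size of a goal, the number of patterns attached to an ancestor list, and the number of stars in such a pattern. Then $y_0$ is elementary in $n$. Also $y_{i+1}$ is elementary in $y_i$, by Lemma 3.1 and because one unification increases sizes at most exponentially.

The ordinals $\rho$, $\sigma$ and $w$ that enter $\alpha_i$ have norm at most $y_i$. Norms are subadditive under $+$ and $\oplus$. They also satisfy $\|\gamma\cdot\delta\|\le(\|\gamma\|+1)(\|\delta\|+1)$ and $\|\omega^\gamma\|\le\max(1,\|\gamma\|)$. Hence $\|\alpha_i+\omega^3\|$ is bounded by a fixed polynomial in $y_i$.

Consequently there is an increasing elementary function $E$ with $E(x)>x$, independent of the instance, such that

$$y_i\le E^{i+1}(n),\qquad\|\alpha_i+\omega^3\|\le E^{i+2}(n).$$

Choose $c$ so that $F_3(x)\ge E^3(x)$ for $x\ge c$, and put $x_i=F_3^{i+1}(n+c)$. Then $x_i$ is at least each of $i$, $y_i$, $\|\alpha_i\|$ and $\|\alpha_{i+1}+\omega^3\|$. By Lemma 2.1,

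$$H^{\alpha_i}(x_i)\ \ge\ H^{\alpha_{i+1}+\omega^3}(x_i)\ =\ H^{\alpha_{i+1}}(x_{i+1}).$$

By (2), $\alpha_0<\omega^\beta\le\omega^\lambda$. So for every $i$,

$$x_i\le H^{\alpha_i}(x_i)\le H^{\alpha_0}(x_0)\le H^{\omega^\lambda}(x_0)=F_\lambda(x_0).\qquad\square$$

**Corollary 3.5.** Let $(P,Q)$ belong to a class of Table 1 with level $\lambda$. Then the ordinal $\beta$ of Theorem 3.4 can be taken below $\lambda$. For every $\mu\ge\beta$, the predictor halts in time bounded by a fixed elementary function of $F_\mu(F_3(n+c))$.

**Proof:** For the second and third rows use the general choice. Since $W\cdot\Theta=\omega^{k+\omega^k}=\Theta$, we get

$$\beta=\omega^{\omega^k}\cdot m(r-1)+\omega^k\cdot2(e+1),$$

which is below the relevant entry.

For the first row use the monadic choice. If $m=0$, then $\beta=3+\omega^{u-1}\cdot2d(e+1)<\omega^u$. Otherwise $\beta<\omega^{\omega^u}$, because the ordinals below $\omega^{\omega^u}$ include $W$ and $\Theta$ and are closed under sums and products.

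Let $B=F_\mu(F_3(n+c))$. A resolution step introduces at most $n$ negative literals, and each negation arc or deletion step consumes one. The tree thus has depth $O(nB)$, degree $O(n)$, and goals of size at most $B$. It can be built and tested in time elementary in $B$. □

## 4 Building Programs That LP-Check Does Not Cut

We now write programs that reach these bounds. Their recursive calls carry an additional argument, a *guard*, whose only purpose is to prevent loop chains. To reach the exact level we cannot spend a function symbol on separating the guard from the data. In the polyadic case the letter $\mathcal X$ does this job.

Let $\Sigma$ be monadic or polyadic. Fix a constant $a\in\Sigma$ and a symbol $f\in\Sigma$ of largest arity. Abbreviate $f(X,a,\dots,a)$ by $s(X)$, and let $\bar x=s^x(a)$ be the *numeral* of $x$.

**Definition 4.1.** A positive program *$r$-computes* $\varphi:\mathbb N^l\to\mathbb N$ by a predicate $p$ if the following holds for all $x_1,\dots,x_l$. The full tree of $p(\bar x_1,\dots,\bar x_l,Y)$ is finite and has no loop chain of length $r$. It has exactly one success leaf, which binds $Y$ to the numeral of $\varphi(x_1,\dots,x_l)$.

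A program that $2$-computes a function also $r$-computes it for every $r\ge2$.

We always extend programs by clauses for fresh predicates. Old clauses never mention these predicates, so no old clause becomes branching. Moreover, a loop chain on an old predicate lies within the evaluation of one call made from a new clause. If those calls have no loop chain of length $r$, only the new predicates need to be examined.

**Lemma 4.1.** Every primitive recursive function is $2$-computed by a linear program over $\Sigma$. A composition of functions $r$-computed by a program is $r$-computed by an extension with no new branching clause.

**Proof:** Zero, successor and projections are defined by facts. Composition needs one non-recursive clause. Primitive recursion from $g$ and $h$ is expressed by

$$p(\bar0,\vec X,Y)\leftarrow g(\vec X,Y).\qquad p(s(Z),\vec X,Y)\leftarrow p(Z,\vec X,V),\ h(Z,\vec X,V,Y).$$

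Every selected $p$-atom has numerals as inputs and a variable as output. It is strictly smaller than its $p$-ancestors, so none of them loops into it. □

### 4.1 Guards

Put $\Theta_j=\omega^{\omega^j}$, so that $\Theta_0=\omega$ and $\Theta_{j+1}=\Theta_j^\omega$. Given distinct letters $b_0,b_1,\dots$, we encode each $\delta<\Theta_j$ by a string $\langle\delta\rangle_j$ over $b_0,\dots,b_j$. Let $\langle\delta\rangle_0=b_0^\delta$. For $\delta<\Theta_{j+1}$, write

$$\delta=\Theta_j^{l-1}\cdot\delta_{l-1}+\dots+\Theta_j\cdot\delta_1+\delta_0$$

with *digits* $\delta_i<\Theta_j$ and nonzero leading digit, taking $l=0$ for $\delta=0$. Then set

$$\langle\delta\rangle_{j+1}=\langle\delta_{l-1}\rangle_j\,b_{j+1}\cdots\langle\delta_0\rangle_j\,b_{j+1}.$$

**Definition 4.2.** We define $w$, $\Theta=\omega^w$, and a *guard* $T_\delta$ for each $\delta<\Theta$.

- Let $\Sigma=\{b_0,\dots,b_{k-1}\}$ be polyadic. Put $b_k=\mathcal X$ and $w=\omega^k$. Let $y=\mathcal X\langle\delta\rangle_k$. The guard is a term with distinct variables and symbol string $f^{|y|}\,y\,a^q$, for the appropriate $q$.
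- Let $\Sigma$ be monadic with unary symbols $b_0,\dots,b_{u-1}$. Choose any $d\ge1$ and put $w=\omega^{u-1}\cdot d$. Write $\delta$ with exactly $d$ digits in base $\Theta_{u-1}$, allowing leading zeros. The guard is the tuple of $d$ terms with symbol strings $\langle\delta_{d-1}\rangle_{u-1}\,a,\ \dots,\ \langle\delta_0\rangle_{u-1}\,a$.

The term in the first case exists. After $f^{|y|}$ at least $|y|+1$ argument places are open, and each letter of $y$ lowers their number by at most one. The remaining places are filled with $a$.

**Example 4.1.** Let $b_0=a$, and let $b_1=f$ be binary. The ordinal $\delta=\omega^\omega+\omega\cdot2$ has digits $1$ and $\omega\cdot2$ in base $\omega^\omega$. Their codes are $af$ and $aaff$. The guard $T_\delta$ has symbol string $f^9\,\mathcal X\,af\,\mathcal X\,aaff\,\mathcal X\,a^7$.

The next lemma says that no amount of data can hide a decrease of the guard.

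**Lemma 4.2.** Let $Y,Y'$ be variables and $z,z'$ arbitrary numbers. If $p(T_\delta,\bar z,Y)$ loops into $p(T_{\delta'},\bar z',Y')$, then $\delta\le\delta'$.

**Proof:** We use the following observation. If $x\subseteq_{proj}y$ and a letter occurs equally often in both strings, then its occurrences are matched in order. Each block of $x$ delimited by that letter is therefore a subsequence of the corresponding block of $y$.

First, $\langle\delta\rangle_j\subseteq_{proj}\langle\delta'\rangle_j$ implies $\delta\le\delta'$, by induction on $j$. This is clear for $j=0$. For $j>0$, counting $b_j$ shows that $\delta$ has no more digits than $\delta'$. If it has fewer, then $\delta<\delta'$. Otherwise the observation and the induction hypothesis show that each digit of $\delta$ is at most the corresponding digit of $\delta'$.

In the polyadic case, let $\delta$ and $\delta'$ have $l$ and $l'$ digits in base $\Theta_{k-1}$. Numerals are ground, so the two atoms contain $l+2$ and $l'+2$ occurrences of $\mathcal X$. Hence $l\le l'$, and we are done if $l<l'$. If $l=l'$, the codes of the digits are exactly the blocks between consecutive occurrences among the first $l+1$ occurrences of $\mathcal X$. The observation and the preceding paragraph compare the digits one by one.

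In the monadic case, both atoms contain exactly $d+1$ occurrences of $a$. The same argument applies to the first $d$ blocks of their argument strings. □

Below, the variables $T$ and $U$ stand for $d$-tuples of variables in the monadic case.

**Lemma 4.3.** Let $z\mapsto\delta(z)<\Theta$ be primitive recursive. There is a positive linear program over $\Sigma$ for which the tree of $guard(\bar z,T)$ is finite, has no loop chain of length $2$, and has exactly one success leaf. That leaf binds $T$ to $T_{\delta(z)}$, with fresh variables.

**Proof:** Number the strings over the letters $b_j$ by length and then lexicographically, starting from $0$. For $x>0$, let $first(x)$ be the index of the first letter of string $x$. Let $rest(x)<x$ be the number of the string that remains. Implement these functions by Lemma 4.1, and add

$$
\begin{array}{l}
build(\bar0,a).\\
build(s(X),R)\leftarrow rest(s(X),X'),\ build(X',R'),\ first(s(X),J),\ push(J,R',R).
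\end{array}
$$

In the monadic case add the facts $push(\bar j,R,b_j(R))$. On the number of a string $y$, the predicate $build$ then returns the term with symbol string $ya$.

In the polyadic case write $X::R$ for $f(X,R,a,\dots,a)$, and regard $a$ as the empty stack. Add the fact $push(\bar k,R,V::R)$. For each $b_j\in\Sigma$, of arity $l$, add

$$push(\bar j,\ X_1::\cdots::X_l::R,\ \ b_j(X_1,\dots,X_l)::R).$$

A suffix of the symbol string of a term is, in a unique way, a concatenation of symbol strings of terms. By induction on its length, $build$ returns the stack of those terms, with a fresh variable for each $\mathcal X$. For the whole string the stack has one element, which the fact $top(X::R,X)$ extracts.

The strings needed for $T_{\delta(z)}$ are primitive recursive in $z$. So $guard$ is defined by one non-recursive clause, which computes their numbers and calls $build$, followed by $top$ in the polyadic case. A selected $build$-atom consists of a numeral and a variable, and it is strictly smaller than its $build$-ancestors. Hence there is no loop chain of length $2$. □

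### 4.2 Guarded Recursion

Let $B\subseteq\mathbb N$ be primitive recursive. Consider a function with $\varphi(z)=g_0(z)$ for $z\in B$, defined for $z\notin B$ by one of two schemes:

$$\text{nested: }\ \varphi(z)=\varphi\bigl(g_2(z,\varphi(g_1(z)))\bigr),\qquad\text{tail: }\ \varphi(z)=\varphi(g_1(z)).$$

A *ranking* is a primitive recursive map $\gamma$ from $\mathbb N\setminus B$ to ordinals such that $\gamma(z')<\gamma(z)$ whenever $z,z'\notin B$ and $z'$ is $g_1(z)$ or, in the nested scheme, some $g_2(z,y)$.

**Lemma 4.4.** Let a program over $\Sigma$ $r$-compute the functions $g_i$. Suppose there is a ranking with values below $\Theta\cdot m(r-1)$, where $m\ge1$. Then an extension over $\Sigma$ $r$-computes $\varphi$. It has at most $m$ new branching clauses for the nested scheme, and none for the tail scheme.

**Proof:** For $z\notin B$ write, uniquely,

$$\gamma(z)=\Theta\cdot\bigl((r-1)(col(z)-1)+t(z)\bigr)+\delta(z),$$

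where $1\le col(z)\le m$, $0\le t(z)\le r-2$ and $\delta(z)<\Theta$. For $z\in B$ put $col(z)=\delta(z)=0$. We record $col(z)$ in a predicate name and $\delta(z)$ in a guard. The repetition number pays for $t(z)$.

Implement $col$ and $guard$ by Lemmas 4.1 and 4.3. Add the following clauses, for $0\le i\le m$ and $1\le j\le m$:

$$
\begin{array}{l}
eq(X,X).\\
phi(Z,Y)\leftarrow go_0(a,\dots,a,Z,Y).\\
go_i(T,Z,Y)\leftarrow col(Z,J),\ eq(J,\bar0),\ g_0(Z,Y).\\
go_i(T,Z,Y)\leftarrow col(Z,J),\ eq(J,\bar j),\ guard(Z,U),\ run_j(U,Z,Y).\\
run_j(T,Z,Y)\leftarrow g_1(Z,Z_1),\ go_j(T,Z_1,Y_1),\ g_2(Z,Y_1,Z_2),\ go_j(T,Z_2,Y).
\end{array}
$$

For the tail scheme, replace the last clause by

$$run_j(T,Z,Y)\leftarrow g_1(Z,Z_1),\ go_j(T,Z_1,Y).$$

Only the $m$ clauses for $run_j$ in the nested scheme can be branching.

At each call of $go_i$, exactly one clause passes its $eq$ test. Hence a call with data argument $\bar z$ has a finite tree with one success leaf, which returns $\varphi(z)$. This is immediate for $z\in B$, and follows by induction on $\gamma(z)$ otherwise.

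It remains to bound loop chains. The predicates $eq$, $phi$ and $go_0$ are not recursive. The variables inside a guard are never instantiated. A selected $run_j$-atom thus has the form $run_j(T_{\delta(z)},\bar z,Y)$, with $col(z)=j$ and $Y$ a variable.

Along a loop chain of such atoms, $\gamma(z)$ strictly decreases. By Lemma 4.2, $\delta(z)$ does not decrease. Since $col(z)$ is constant, $t(z)$ strictly decreases, and the chain has at most $r-1$ members.

For $j\ge1$, a selected $go_j$-atom has the form $go_j(T_{\delta(z)},\bar z',Y)$, where $\bar z$ is the data argument of its parent, a $run_j$-atom. In a loop chain of $go_j$-atoms the parents are distinct, and each is an ancestor of the next. Lemma 4.2 holds for arbitrary data arguments, so $\delta(z)$ does not decrease along these parents. The same count gives at most $r-1$ members. □

**Lemma 4.5.** The following hold for programs over $\Sigma$.

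(a) Let $m\ge1$, and let $\mu$ be a limit ordinal with $\omega\cdot\mu\le\Theta\cdot m(r-1)$. Then $F_\mu$ is $r$-computed by a program with at most $m$ branching clauses.

(b) Let a program $r$-compute $F_\beta$, where $\beta+w=\beta\oplus w$. Then an extension with no new branching clause $r$-computes $F_{\beta+w}$.

**Proof:** We identify tuples with their codes.

(a) Let the complement of $B$ consist of the triples $(\alpha,i,x)$ with $0<\alpha<\mu$ and $i>0$. Define

$$
\begin{array}{l}
g_0(\alpha,i,x)=x+i,\\
g_1(\alpha+1,i,x)=(\alpha,x+1,x),\\
g_1(\alpha,i,x)=(\alpha[x],1,x)\quad\text{for limit }\alpha,\\
g_2((\alpha,i,x),y)=(\alpha,i-1,y)\quad\text{for }i>0,
\end{array}
$$

with value $0$ in unspecified cases. These functions are primitive recursive. The map $\gamma(\alpha,i,x)=\omega\cdot\alpha+i$ is a ranking below $\omega\cdot\mu$. By induction on it, the nested scheme gives $\varphi(\alpha,i,x)=F_\alpha^i(x)$ for $\alpha<\mu$. Since $F_\mu(x)=\varphi(\mu[x],1,x)$, Lemmas 4.4 and 4.1 apply.

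(b) Put $h=F_\beta$. Let the complement of $B$ consist of the pairs $(\alpha,x)$ with $0<\alpha<\Theta$. Put $g_0(0,x)=x$ and $g_1(\alpha+1,x)=(\alpha,h(x))$, and put $g_1(\alpha,x)=(\alpha[x],x)$ for limit $\alpha$. Other values are $0$. These functions are compositions of $h$ and primitive recursive functions.

The tail scheme gives $\varphi(\alpha,x)=h^\alpha(x)$ for $\alpha<\Theta$, with ranking $\alpha$. Apply Lemma 4.4 with $m=1$. By Lemma 2.1(b), $F_{\beta+w}(x)=h^\Theta(x)=\varphi(\Theta[x],x)$. □

**Theorem 4.6.** Fix $r\ge2$ and a class of Table 1 with level $\lambda$. From $x\ge1$ one can construct, primitive recursively, a positive program $R_x$ that obeys the restrictions of the class and $r$-computes $F_{\lambda[x]}$.

**Proof:** We apply Lemma 4.5. Part (b) is available with $\beta=0$, since $F_0$ is primitive recursive.

1. *Monadic, linear.* Here $\lambda[x]=\omega^{u-1}\cdot(x+1)$. Use (b) once, with $d=x+1$.

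2. *Monadic, branching allowed.* Here $\lambda[x]=\omega^{\omega^{u-1}\cdot(x+1)}$. With $d=x+2$ we have $\omega\cdot\lambda[x]\le\Theta$. Use (a) with one branching clause and repetition number $2$.

3. *Polyadic, at most $m\ge0$ branching clauses.* Here $\lambda[x]=\Theta\cdot m(r-1)+\omega^k\cdot(x+1)$. If $m\ge1$, use (a) with $\mu=\Theta\cdot m(r-1)$, which is allowed because $\omega\cdot\Theta=\Theta$. If $m=0$, start from $F_0$. Then use (b) $x+1$ times.

4. *Polyadic, any number of branching clauses.* Here $\lambda[x]=\Theta\cdot(x+1)$. Use (a) with $x+1$ branching clauses and repetition number $2$.

5. *Unrestricted signature.* Take $x$ constants and one binary symbol, so that $k=x+1$. In the linear case $\lambda[x]=\omega^k$, and we use (b) once. Otherwise $\lambda[x]=\Theta$, and we use (a) with one branching clause and repetition number $2$.

All auxiliary functions come from a fixed finite list of primitive recursive functions by fixing parameters, such as $k$, $d$, $m$ and $\mu$. The construction of $R_x$ is therefore primitive recursive in $x$. □

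## 5 Characterizing the Cost and the Power of LP-Check

The two bounds together give our main result.

**Theorem 5.1.** Fix $r\ge2$ and a class of Table 1 with level $\lambda$. Deciding whether the predictor answers *terminating* on a pair of the class is $\mathbf F_\lambda$-complete. Hardness holds for positive programs and ground queries on which the prediction is correct.

**Proof:** Membership follows from Corollary 3.5 with $\mu=\lambda$, together with (1).

For hardness, let a Turing machine decide a language in time $F_\lambda(p(n))$, with $p\in\mathscr F_{<\lambda}$. Let $acc(z,t)$ be $1$ if it accepts the input with code $z$ within $t$ steps, and $0$ otherwise. This function is primitive recursive.

Given an input of length $n$ with code $z$, put $x=p(n)+1$. Let $big$ be the predicate by which $R_x$ computes $F_{\lambda[x]}$. Extend $R_x$ by a program for $acc$ from Lemma 4.1 and by

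$$
\begin{array}{l}
main\leftarrow big(\bar x,V),\ acc(\bar z,V,J),\ stop(J).\\
stop(\bar1).\\
stop(\bar0)\leftarrow stop(\bar0).
\end{array}
$$

No branching clause or function symbol is added, and the reduction lies in $\mathscr F_{<\lambda}$.

The call of $big$ returns $F_{\lambda[x]}(x)=F_\lambda(x)$, which bounds the running time of the machine. If the input is accepted, the tree of $main$ is finite and has no loop chain of length $r$. The answer is then *terminating*. Otherwise the evaluation reaches $stop(\bar0)$, the query does not terminate, and the answer is *most likely non-terminating*. □

The reduction separates uncut instances from instances that really diverge. So the cost cannot be avoided by proving the same cases in some other way.

**Corollary 5.2.** Fix $r$ and a class as above. Let $S$ be a set of terminating pairs. Suppose $S$ contains every pair of the class, with positive program and ground query, on which the predictor answers *terminating*. Then $S$ is $\mathbf F_\lambda$-hard.

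We now fix the program and let only the query vary.

**Definition 5.1.** A function $\varphi:\mathbb N^l\to\mathbb N$ is *admitted* by a class, for repetition number $r$, if there are a program $P$ and a predicate $p$ with the following property. For all $x_1,\dots,x_l$, the pair $(P,p(\bar x_1,\dots,\bar x_l,Y))$ belongs to the class, the predictor answers *terminating* on it, and its only computed answer is the numeral of $\varphi(x_1,\dots,x_l)$. In the unrestricted row, the signature is chosen together with $P$.

**Theorem 5.3.** For every $r\ge2$, a class of Table 1 with level $\lambda$ admits exactly the functions in $\mathscr F_{<\lambda}$.

**Proof:** ($\subseteq$) For fixed $P$ and $p$, the ordinal $\beta<\lambda$ of Corollary 3.5 does not depend on the inputs, and $\beta\ge3$. Taking $\mu=\beta$ shows that the tree, and hence the computed answer, is computable in $\mathscr F_\beta$.

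($\supseteq$) Let $\varphi\in\mathscr F_\alpha$ with $2\le\alpha<\lambda$, and choose $j\ge1$ with $\alpha<\lambda[j]$. Some machine computes $\varphi$ within $F_{\lambda[j]}(x_1+\dots+x_l+c')$ steps, for a constant $c'$. Thus $\varphi$ is a primitive recursive function of its arguments and this bound. Apply Lemma 4.1 to the program $R_j$ of Theorem 4.6. □

Different levels give different classes, since $F_\lambda\in\mathscr F_{<\lambda'}\setminus\mathscr F_{<\lambda}$ when $\lambda<\lambda'$. We can therefore read the effect of the repetition number from Table 1.

**Corollary 5.4.** Fix a polyadic signature. The set of functions admitted with at most $m\ge1$ branching clauses and repetition number $r\ge2$ depends only on $m(r-1)$, and grows strictly with this product. After one function symbol is added, $m=1$ and $r=2$ admit strictly more functions than all choices of $m$ and $r$ together did before.

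**Example 5.1.** Take one constant and one binary symbol. Two branching clauses with $r=3$ admit the same functions as one branching clause with $r=5$. In both cases the level is $\omega^{\omega^2}\cdot4+\omega^3$.

Let $\mathrm I\Sigma_j$ be Peano arithmetic with induction restricted to $\Sigma_j$ formulas. It is classical that the provably total recursive functions of $\mathrm I\Sigma_2$ and $\mathrm I\Sigma_3$ are $\mathscr F_{<\omega^\omega}$ and $\mathscr F_{<\omega^{\omega^\omega}}$, respectively [7].

**Corollary 5.5.** Let $r\ge2$, and leave the signature unrestricted. The admitted functions are exactly the provably total functions of $\mathrm I\Sigma_3$. For linear programs they are exactly those of $\mathrm I\Sigma_2$. Moreover, $\mathrm I\Sigma_3$ does not prove that the predictor halts on every input.

**Proof:** The first two claims follow from Theorem 5.3. Let $\lambda=\omega^{\omega^\omega}$. If halting were provable, the map from an instance to the tree built by the predictor would lie in $\mathscr F_{<\lambda}$. But $F_\lambda(x)$ can be read from the tree for $(R_x,big(\bar x,Y))$. This would give $F_\lambda\in\mathscr F_{<\lambda}$, a contradiction. □

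**Remark:** Heuristic 1 of [17] postpones a cut until every growing argument is at least as deep as the corresponding arguments of all clause heads. Theorems 5.1 and 5.3 remain true with this heuristic for the eight non-central entries of Table 1.

To see this, let the *profile* of an atom record which arguments are below their depth thresholds, together with their symbol strings. In a loop chain of constant profile no such argument grows, so the cut is not postponed. In Lemma 3.2, add the profile to each label and count only chains of constant profile. This multiplies $\kappa$ by an elementary factor that depends only on $P$ and $\Sigma$, which leaves $\beta$ below those eight levels. The lower bounds are unaffected, because the only cut they use is at $stop(\bar0)$, where nothing grows.

## 6 Related Work

The general theory of loop checks is due to Bol, Apt and Klop [2]. Symbol strings and the characterization of infinite derivations come from [19]. LP-check and the predictor come from [17], and [18] evaluates them experimentally. We know of no earlier complexity classification of the predictor, or of the functions it admits.

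For ordinary controlled sequences, the bounds for Higman's lemma are due to Cichoń and Tahhan Bittar [4] and to Schmitz and Schnoebelen [16]. They lie at level $\omega^{p-1}$ for $p\ge2$ letters and primitive recursive control. Lemma 3.1 follows the decomposition of Murthy and Russell [13]. The value of a goal is a multiset measure in the sense of Dershowitz and Manna [6], and its conversion into a numerical bound uses the method of ordinal norms presented in [14]. The strings $\langle\delta\rangle_j$ realize the order type of the subsequence ordering found by de Jongh and Parikh [5]. Related encodings underlie the lower bound for lossy channel systems [3].

That nesting can cost an ordinal exponential goes back to Tait [20]. Ben-Amram [1] proved an analogue for size-change termination, which captures the multiply recursive functions, and the primitive recursive functions when calls are not nested.

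The closest work is that of Leroux, Praveen and Sutre [10]. They introduce bad nested words, which compare an element only with its pending ancestors, and give a general induction scheme for bounding their lengths. For vectors of natural numbers they obtain hyper-Ackermannian upper and lower bounds. This corresponds to the level $\omega^\omega$ in our first row with $u=1$. Later work studies the functions weakly computed by pushdown vector addition systems [11] and partially nested sequences of vectors [8].

Our results concern the subsequence ordering on terms, where the level rises to $\omega^{\omega^\omega}$. The separate accounting for branching and non-branching clauses gives the coefficient $m(r-1)$ and the additive term $\omega^{k+1}$. The guards attain both without an extra function symbol. Other $\mathbf F_{\omega^{\omega^\omega}}$-complete problems are known for timed-arc Petri nets and data nets [9].

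## 7 Conclusion and Future Work

We have determined the worst-case cost of termination prediction with LP-check, and the functions computable without a cut, for all classes in Table 1. Branching recursion raises the general level from $\omega^\omega$ to $\omega^{\omega^\omega}$. Among these classes, the repetition number affects the level exactly when the signature is fixed and polyadic and the number of branching clauses has a fixed positive bound. These are worst-case results, and they are consistent with the good benchmark behaviour reported in [18].

We have not determined the exact complexity for programs whose only function symbols are constants, or for monadic programs of bounded predicate arity. The central entry of Table 1 under Heuristic 1 is also open. It would be interesting to have a similar table for the ancestor checks based on homeomorphic embedding that are used in partial deduction [12].
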